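# A short proof that Gaussian transforms of Fock states are efficiently learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iosue *et al.* showed that a bosonic Fock state evolved under an unknown Gaussian unitary can be reconstructed in polynomial time from noisy second and fourth moments. We give a short, elementary proof of their theorem. The main step isolates a hidden mode by shrinking a subspace one dimension at a time while monitoring a single matrix norm. The algorithm is deterministic and treats all occupation numbers together. The proof imports no perturbation theorems, and it bounds the infidelity quadratically, rather than linearly, in the moment errors.

---

The output states of BosonSampling experiments are believed to be hard to simulate [1], and Aaronson and Grewal asked whether they are nevertheless easy to learn [2]. Iosue *et al.* proved that they are, even with arbitrary occupation numbers and squeezing [3]. The reason is a simple identity for the fourth moments. The treatment of noise is much longer, because it follows errors through degenerate eigenspaces of both the second and the fourth moments. *Can the theorem be proved without analyzing those degeneracies?*

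In this work, we show that it can. We use the covariance matrix to remove the squeezing, without sorting the modes by occupation. We then extract the modes one by one, each as the top eigenvector of a matrix with a large gap. Finally, we bound the infidelity by the photon-number fluctuations in the extracted modes.

***Moments of Fock states.***—Consider $n$ modes with quadratures $\mathbf r=(x_1,\dots,x_n,p_1,\dots,p_n)$ and annihilation operators $a_j=(x_j+ip_j)/\sqrt2$. A real matrix $S$ lies in $\mathrm{Sp}(2n,\mathbb R)$ if $S^T\Omega S=\Omega$, where $\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. Its Gaussian unitary, defined up to a phase, satisfies $\mathcal U_S^\dagger\mathbf r\,\mathcal U_S=S\mathbf r$. The orthogonal symplectic matrices are called *passive*. They have the form

$$\rho(W)=\begin{pmatrix}\operatorname{Re}W&-\operatorname{Im}W\\ \operatorname{Im}W&\operatorname{Re}W\end{pmatrix},\qquad W\in\mathrm U(n),$$

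and act as $\mathbf a\mapsto W\mathbf a$. We write $\|\cdot\|$ for the Euclidean and operator norms.

The moment matrices of a state are

$$\Lambda^{(1)}_{i;k}=\langle r_ir_k\rangle,\quad \Lambda^{(2)}_{ij;kl}=\langle r_ir_jr_kr_l\rangle,\quad \sigma^{(1)}_{i;k}=\langle a_ia_k^\dagger\rangle,\quad \sigma^{(2)}_{ij;kl}=\langle a_ia_ja_k^\dagger a_l^\dagger\rangle .$$

They are related by $\sigma^{(t)}=A^{\otimes t}\Lambda^{(t)}A^{\dagger\otimes t}$, where $A=(I\ \ iI)/\sqrt2$. In a Fock state $|\mathbf f\rangle=|f_1,\dots,f_n\rangle$, the ladder relations give $\sigma^{(1)}_{i;k}=(f_i+1)\delta_{ik}$ and

$$\sigma^{(2)}_{ij;kl}=(f_i+1)(f_j+1)(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})-f_i(f_i+1)\,\delta_{ij}\delta_{ik}\delta_{il}.$$

A passive unitary conjugates $\sigma^{(t)}$ by $W^{\otimes t}$. Hence, as observed in Ref. [3], the state $\mathcal U_{\rho(W)}|\mathbf f\rangle$ satisfies

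$$T:=(\sigma^{(1)}\otimes\sigma^{(1)})(I+\mathrm{SWAP})-\sigma^{(2)}=\sum_{j=1}^n\kappa_j\,w_jw_j^\dagger\otimes w_jw_j^\dagger, \tag{1}$$

where $w_j$ is the $j$th column of $W$ and $\kappa_j=f_j(f_j+1)$. An *empty* mode has weight $\kappa_j=0$, and an *occupied* mode has weight $\kappa_j\ge2$.

***Learning states.***—Let $F=\max(1,f_1,\dots,f_n)$. Implied constants are absolute unless stated otherwise. As in Ref. [3], matrix diagonalization is treated as a standard polynomial-time routine.

**Theorem 1.** *Let $|\psi\rangle=\mathcal U_S|\mathbf f\rangle$, where $S\in\mathrm{Sp}(2n,\mathbb R)$ and $\mathbf f$ are arbitrary and unknown, and let $e^s=\|S\|$. Suppose that $\|\Lambda^{(t)\prime}-\Lambda^{(t)}\|\le\varepsilon_t$ for $t=1,2$, where $\Lambda^{(t)}$ are the moment matrices of $|\psi\rangle$. From $\Lambda^{(1)\prime}$ and $\Lambda^{(2)\prime}$ alone, a deterministic $\mathrm{poly}(n)$-time algorithm finds $Q\in\mathrm{Sp}(2n,\mathbb R)$ and $\mathbf g$ with*

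$$\sqrt{1-|\langle\mathbf f|\mathcal U_S^\dagger\mathcal U_Q|\mathbf g\rangle|^2}=\mathcal O\!\left(\varepsilon_1n^2e^{2s}F^3+\varepsilon_2n^2e^{4s}F\right). \tag{2}$$

Since $s\ge0$ and $1-y\le\sqrt{1-y^2}$ on $[0,1]$, it follows that

$$|\langle\mathbf f|\mathcal U_S^\dagger\mathcal U_Q|\mathbf g\rangle|\ge1-\mathcal O\!\left(\varepsilon_1n^2e^{3s}F^3+\varepsilon_2n^2e^{6s}F\right).$$

This is the main theorem (Theorem 2) of Ref. [3]. There $F$ is written $f_{\max}$. It has to be read as $1$ when $\mathbf f=0$, since noisy moments cannot determine a squeezed vacuum exactly.

**Corollary 2.** *For $\beta,\gamma\in(0,1)$, an overlap of at least $1-\gamma$ is achieved with probability at least $1-\beta$ from $\mathcal O(n^8F^8e^{16s}\log(2n/\beta)/\gamma)$ heterodyne samples.*

The corresponding bound in Ref. [3] has $F^{10}e^{20s}/\gamma^2$ in place of $F^8e^{16s}/\gamma$.

The complete proofs are in the Supplemental Material below. Here we explain the main step for a passive unitary and exact moments. For a subspace $L\subseteq\mathbb C^n$ with orthogonal projector $\Pi_L$, a partial trace of Eq. (1) gives

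$$T[L]:=\operatorname{Tr}_1[(\Pi_L\otimes I)T]=\sum_j\kappa_j\|\Pi_Lw_j\|^2\,w_jw_j^\dagger . \tag{3}$$

Thus, without knowing the modes, we can compute

$$\mu(L):=\|T[L]\|=\max_j\kappa_j\|\Pi_Lw_j\|^2. \tag{4}$$

This number tells us whether $L$ contains a mode of maximal weight.

Start from $L=\mathbb C^n$, which contains such a mode $w_j$. *Every two-dimensional subspace of $L$ contains a unit vector $z$ orthogonal to $w_j$.* A search within any one plane therefore finds a direction that can be deleted from $L$ without lowering $\mu$. After $n-1$ deletions, what remains is the line through a mode.

If we search only a finite grid, or if the data are noisy, the last line is merely close to a mode. This is enough, because $T[L]$ then has one dominant eigenvalue. Its eigenvector gives the mode with an error set by the noise alone, whatever errors were made earlier. We pass to the orthogonal complement and repeat.

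***Comparison to prior work.***—The only earlier proof that we know is that of Ref. [3]. We keep two of its ideas: Eq. (1), and the removal of squeezing by a Williamson decomposition. The rest differs in three places.

First, Ref. [3] splits the modes into blocks of equal occupation. This requires perturbation theorems for symplectic eigenvalues [4] and for the blocks of the diagonalizing matrix [5]. We need only that little squeezing remains, which follows by comparing one quadrature with its conjugate (Lemma S2). Stability of the squeezing goes back to Ref. [4, Thm. 5.1], and can also be derived from the geometric-mean formula of Ref. [6].

Second, within each block, Ref. [3] computes a degenerate eigenspace of the fourth moments, simultaneously diagonalizes products of the reshaped eigenvectors, and studies how their Schmidt decompositions respond to noise. We replace these steps by the search above (Lemma S3).

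Third, Ref. [3] estimates overlaps by expanding permanents and products of perturbed creation operators. We apply Markov's inequality to a gapped parent Hamiltonian. Fidelity witnesses of this type are standard [7, 8], and the single-mode version of our Hamiltonian appears in Ref. [3] for a different purpose.

Recovering the modes from Eq. (1) is an orthogonal tensor decomposition problem, familiar from independent component analysis [9]. Robust algorithms for it commonly use random starts or random contractions, followed by a refinement step [10, 11]. Our eigenvector step is such a refinement. Deleting one direction within a plane is Givens elimination, as in the optical decomposition of Reck *et al.* [12], with Eq. (4) standing in for knowledge of the vector. Broader families of bosonic states and unitaries can be learned with polynomially many samples or queries [13, 14], but those protocols rely on shadow tomography and do not give the time-efficient reconstruction from moments considered here.

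***Conclusion.***—The learnability of the states $\mathcal U_S|\mathbf f\rangle$ follows from Eq. (1) and three elementary lemmas. We have not optimized the power of $n$. Once the right side of Eq. (2) is below a small constant, the proof gives the same bound with $n$ in place of $n^2$. It would be interesting to find an equally simple deterministic search that tolerates noise of constant size.

---

# Supplemental Material

## I. Description of the algorithm in Theorem 1

We use two textbook normal forms [15].

- **Williamson decomposition.** Every real positive definite $2n\times2n$ matrix equals $RDR^T$, with $R$ symplectic and $D=\operatorname{diag}(\nu,\nu)$ for some $\nu\in\mathbb R_{>0}^n$. It can be computed by Hermitian diagonalization.
- **Euler decomposition.** Every symplectic $K$ equals $O_1\operatorname{diag}(Z,Z^{-1})O_2$, with $O_1,O_2$ passive and $Z$ positive diagonal. In particular, $\|K^{-1}\|=\|K\|$ and $\|K-O_1O_2\|\le\|K\|-1$.

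Put $\tau=1/(10\sqrt n)$. A *$\tau$-net* of a complex plane is a set of unit vectors in it that comes within distance $\tau$ of each of its unit vectors. The unit sphere of a complex plane has real dimension three, so an angular grid gives such a net with $\mathcal O(n^{3/2})$ points.

**Algorithm 1.** The input is $\Lambda^{(1)\prime},\Lambda^{(2)\prime}$.

1. Let $V'$ be the symmetric part of $\operatorname{Re}\Lambda^{(1)\prime}$, and compute a Williamson decomposition $V'=RD'R^T$. (If $V'$ is not positive definite, return $(I,\mathbf 0)$.)
2. Set $B=AR^{-1}$ and $\sigma^{(t)\prime}=B^{\otimes t}\Lambda^{(t)\prime}B^{\dagger\otimes t}$. Let $T'$ be the Hermitian part of $(\sigma^{(1)\prime}\otimes\sigma^{(1)\prime})(I+\mathrm{SWAP})-\sigma^{(2)\prime}$. Define $T'[L]$ by the partial trace in Eq. (3).
3. Set $L_1=\mathbb C^n$. For $k=1,\dots,n$:
   - (a) Set $L=L_k$. While $\dim L>1$, take a $\tau$-net of any plane in $L$, choose the net point $z$ that maximizes $\|T'[L\cap z^\perp]\|$, and replace $L$ by $L\cap z^\perp$.
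   - (b) Let $v$ be a unit eigenvector for the largest eigenvalue of $T'[L]$.
   - (c) Let $L_{k+1}$ be a hyperplane of $L_k$ orthogonal to $v$, and let $u_k\in L_k$ be a unit vector orthogonal to $L_{k+1}$.
4. Let $U$ be the unitary with columns $u_k$, and let $g_k$ be the nonnegative integer nearest to $u_k^\dagger\sigma^{(1)\prime}u_k-1$. Return $Q=R\rho(U)$ and $\mathbf g$.

Step 3 searches fewer than $n^2$ nets, so the running time is polynomial in $n$.

## II. Proof of Theorem 1

For $\xi\in\mathbb C^{2n}$, write $r(\xi)=\sum_i\xi_ir_i$. Then $r(\xi)^\dagger=r(\bar\xi)$ and $\mathcal U_K^\dagger r(\xi)\,\mathcal U_K=r(K^T\xi)$. For $u\in\mathbb C^n$, write $a(u)=\sum_j\bar u_ja_j$. This equals $r(\xi)$ for a coefficient vector $\xi$ of norm $\|u\|$. All states below have Schwartz wavefunctions, so products of these operators are defined on them.

### A. Preliminary lemmas

The first lemma bounds the moments of a Fock state independently of $n$.

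**Lemma S1.** *For each fixed $t$,*

$$|\langle\mathbf f|r(\xi_1)\cdots r(\xi_{2t})|\mathbf f\rangle|=\mathcal O\Big(F^t\prod_i\|\xi_i\|\Big).$$

*In particular, taking $t=2$ gives $\|r(\xi)r(\xi')|\mathbf f\rangle\|=\mathcal O(F\|\xi\|\|\xi'\|)$.*

*Proof.* Write $\xi_i=\sum_j\xi_{i,j}$, where $\xi_{i,j}$ is supported on mode $j$, and expand the product. Each ladder operator contributes a factor of at most $\sqrt{F+2t}$. So the term with modes $j_1,\dots,j_{2t}$ is $\mathcal O(F^t\prod_i\|\xi_{i,j_i}\|)$.

This term vanishes unless every mode occurs an even number of times, that is, unless the $j_i$ agree along some pairing of $\{1,\dots,2t\}$. For each of the finitely many pairings, the sum of the bounds factors over pairs $\{i,i'\}$. Each factor is $\sum_j\|\xi_{i,j}\|\|\xi_{i',j}\|\le\|\xi_i\|\|\xi_{i'}\|$. ∎

The second lemma shows that Step 1 removes almost all of the squeezing.

**Lemma S2.** *Let $V=SDS^T$ and $V'=RD'R^T$ be Williamson decompositions with $(1-\delta)V\preceq V'\preceq(1+\delta)V$, where $0\le\delta\le1/2$. Then $K=R^{-1}S$ satisfies $\|K-O\|\le\delta$ for some passive $O$.*

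*Proof.* Put $q(y)=y^TKDK^Ty$. The hypothesis says that $(1-\delta)q(y)\le y^TD'y\le(1+\delta)q(y)$ for all real $y$.

Take an eigenvector $y$ of $KK^T$ with eigenvalue $\lambda=\|K\|^2$. Since $K$ is symplectic,

$$K^T\Omega y=\Omega K^{-1}y=\lambda^{-1}\Omega K^Ty.$$

Both $D$ and $D'$ commute with the orthogonal matrix $\Omega$. Therefore $q(\Omega y)=\lambda^{-2}q(y)$, and

$$(1-\delta)q(y)\le y^TD'y=(\Omega y)^TD'(\Omega y)\le(1+\delta)\lambda^{-2}q(y).$$

Hence $\|K\|^4\le(1+\delta)/(1-\delta)\le1+4\delta$, so $\|K\|\le1+\delta$. The Euler decomposition supplies $O$. ∎

The third lemma shows that Step 3 finds the modes.

**Lemma S3.** *Let $T$ be as in Eq. (1), and let $T'$ be Hermitian. Suppose that, for all unit vectors $u,v$,*

$$|(u\otimes v)^\dagger(T'-T)(u\otimes v)|\le\eta\le\frac1{100n^2}. \tag{S1}$$

*Then, after relabeling the modes, each $u_k$ from Step 3 is within $\sqrt{2n}\,\eta$ of a unit vector $\tilde w_k$. Here $\tilde w_k$ is a multiple of $w_k$ if mode $k$ is occupied, and lies in the span of the empty modes otherwise.*

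*Proof.* Summing Eq. (S1) over $u$ in an orthonormal basis of $L$ gives

$$\|T'[L]-T[L]\|\le\eta\dim L. \tag{S2}$$

Let $m$ be the number of occupied modes, and write $\Pi_k=\Pi_{L_k}$. We show by induction that each round $k\le m$ removes another occupied mode, which we label $k$, in the sense that

$$\|\Pi_{k+1}w_k\|\le2\eta/\kappa_k\le\eta. \tag{S3}$$

At the start of round $k$, call modes $1,\dots,k-1$ *old* and the other $n-k+1$ modes *new*. The numbers $\|\Pi_kw_j\|^2\le1$ sum to $\dim L_k=n-k+1$. By Eq. (S3), the old modes contribute at most $(k-1)\eta^2$ to this sum. Hence

$$\|\Pi_kw_j\|^2\ge1-(k-1)\eta^2\quad\text{for every new }j. \tag{S4}$$

In particular, $\mu(L_k)\ge0.99\kappa$, where $\kappa\ge2$ is the largest weight of a new mode.

Consider one deletion in Step 3(a), and let $j$ attain $\mu(L)$ in Eq. (4). The chosen plane contains a unit vector $z_0\perp w_j$. A net point $z$ within $\tau$ of $z_0$ satisfies

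$$|z^\dagger w_j|=|(z-z_0)^\dagger\Pi_Lw_j|\le\tau\|\Pi_Lw_j\|,$$

and so $\mu(L\cap z^\perp)\ge(1-\tau^2)\mu(L)$. By Eq. (S2), the point that the algorithm selects is worse by at most $2n\eta$. After fewer than $n$ deletions, $L$ is spanned by a unit vector $u\in L_k$, and

$$\mu(L)\ge(1-n\tau^2)\,0.99\kappa-2n^2\eta\ge0.9\kappa .$$

The eigenvalues of $T[L]$ are now $\kappa_j|w_j^\dagger u|^2$. For old modes they are at most $2\eta^2\le0.1\kappa$, by Eq. (S3). So the largest belongs to a new occupied mode, which we label $k$. Since $\kappa_k\le\kappa$, we have $|w_k^\dagger u|^2\ge0.9$. Thus the other new modes also have eigenvalues at most $0.1\kappa$.

The largest eigenvalue $\lambda$ of $T'[L]$ is at least $0.9\kappa-\eta\ge0.6\kappa$. By Eq. (S2), its eigenvector $v$ obeys

$$\eta^2\ge\|(T[L]-\lambda I)v\|^2\ge\frac{\kappa^2}4\left(1-|w_k^\dagger v|^2\right)\ge\frac{\kappa_k^2}4\|\Pi_{k+1}w_k\|^2,$$

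where the last step uses $v\perp L_{k+1}$. This proves Eq. (S3).

For $k\le m$, the identity $u_ku_k^\dagger=\Pi_k-\Pi_{k+1}$ and Eqs. (S3) and (S4) give $|w_k^\dagger u_k|^2\ge1-n\eta^2$. For $k>m$, Eq. (S3) gives $|w_j^\dagger u_k|\le\eta$ for every $j\le m$. In both cases, the projection of $u_k$ onto the required subspace has squared norm at least $1-n\eta^2$. Normalizing it gives $\tilde w_k$, with $\|u_k-\tilde w_k\|^2\le2-2\sqrt{1-n\eta^2}\le2n\eta^2$. ∎

### B. Proof of the theorem

Put

$$\varepsilon=\varepsilon_1e^{2s}F^2+\varepsilon_2e^{4s},$$

so that the right side of Eq. (2) is $\mathcal O(n^2F\varepsilon)$. We may assume that $n^2F\varepsilon$ is below a sufficiently small absolute constant, since otherwise every output satisfies Eq. (2).

*The squeezing.* The covariance matrix of $|\psi\rangle$ is $V=\operatorname{Re}\Lambda^{(1)}=SDS^T$, with $D=\operatorname{diag}(\mathbf f+\frac12,\mathbf f+\frac12)$. Thus $V\succeq\frac12e^{-2s}I$, while $\|V'-V\|\le\varepsilon_1$. Lemma S2 applies with $\delta=2e^{2s}\varepsilon_1\le2\varepsilon/F^2$. It gives a passive $O=\rho(W)$ with $\|K-O\|\le\delta$, where $K=R^{-1}S$. In particular, $\|K\|\le2$ and $\|B\|\le\|KS^{-1}\|\le2e^s$.

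*The modes.* Let $|\phi\rangle=\mathcal U_K|\mathbf f\rangle$, which equals $\mathcal U_R^\dagger|\psi\rangle$ up to a phase. The matrix $\sigma^{(t)\prime}$ estimates the corresponding moment matrix of $|\phi\rangle$ with error at most

$$(2e^s)^{2t}\varepsilon_t=\mathcal O(\varepsilon F^{t-2}),\qquad t=1,2. \tag{S5}$$

For unit vectors $\xi_i$, the expectations of $r(\xi_1)\cdots r(\xi_{2t})$ in $|\phi\rangle$ and in $\mathcal U_O|\mathbf f\rangle$ differ by $\mathcal O(\delta F^t)=\mathcal O(\varepsilon F^{t-2})$. This follows from Lemma S1 on replacing $K^T\xi_i$ by $O^T\xi_i$ one factor at a time.

Let $T$ be the matrix in Eq. (1) for $\mathcal U_O|\mathbf f\rangle$. For unit vectors $u,v$,

$$\begin{aligned}(u\otimes v)^\dagger T(u\otimes v)={}&\langle a(u)a(u)^\dagger\rangle\langle a(v)a(v)^\dagger\rangle+\langle a(u)a(v)^\dagger\rangle\langle a(v)a(u)^\dagger\rangle\\&-\langle a(u)a(v)a(u)^\dagger a(v)^\dagger\rangle .\end{aligned}$$

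The second moments here are $\mathcal O(F)$, and $\sigma^{(1)\prime}$ gives them to within $\mathcal O(\varepsilon/F)$. The matrix $\sigma^{(2)\prime}$ gives the fourth moment to within $\mathcal O(\varepsilon)$. Taking the Hermitian part cannot increase the error. So Eq. (S1) holds with $\eta=\mathcal O(\varepsilon)$, and Lemma S3 applies. We adopt its labeling by permuting the input modes, which does not change $|\psi\rangle$.

*The fidelity.* Define

$$\hat n_k=a(u_k)^\dagger a(u_k),\qquad b_k=\mathcal U_K^\dagger a(u_k)\,\mathcal U_K,\qquad c_k=\mathcal U_O^\dagger a(\tilde w_k)\,\mathcal U_O=a(W^\dagger\tilde w_k).$$

If $f_k>0$, then $c_k$ is a phase times $a_k$. If $f_k=0$, it is a combination of annihilation operators of empty modes. In either case, $c_k^\dagger c_k|\mathbf f\rangle=f_k|\mathbf f\rangle$.

The coefficient vectors of $b_k$ and $c_k$ have norm at most $2$ and differ by at most $\delta+\sqrt{2n}\,\eta=\mathcal O(\sqrt n\,\varepsilon)$. By Lemma S1,

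$$\|(\hat n_k-f_k)|\phi\rangle\|=\big\|\big[b_k^\dagger(b_k-c_k)+(b_k-c_k)^\dagger c_k\big]|\mathbf f\rangle\big\|=\mathcal O(\sqrt n\,F\varepsilon). \tag{S6}$$

By Eq. (S5), the number rounded in Step 4 is within $\mathcal O(\varepsilon)$ of $\langle\phi|\hat n_k|\phi\rangle$. By Eq. (S6), its distance from $f_k$ is then less than $1/2$. Hence $\mathbf g=\mathbf f$.

Finally, $\hat n_k=\mathcal U_{\rho(U)}a_k^\dagger a_k\,\mathcal U_{\rho(U)}^\dagger$. The Hamiltonian $H=\sum_k(\hat n_k-g_k)^2$ therefore has the unique zero-energy state $\mathcal U_{\rho(U)}|\mathbf g\rangle$, and all its other eigenvalues are at least $1$. Since $Q=R\rho(U)$, Eq. (S6) gives

$$1-|\langle\psi|\mathcal U_Q|\mathbf g\rangle|^2=1-|\langle\phi|\mathcal U_{\rho(U)}|\mathbf g\rangle|^2\le\langle\phi|H|\phi\rangle=\mathcal O(n^2F^2\varepsilon^2).$$

Taking square roots proves Theorem 1. ∎

## III. Measuring the moments and proof of Corollary 2

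A heterodyne outcome $\alpha\in\mathbb C^n$ has density $|\langle\alpha|\psi\rangle|^2/\pi^n$. By the coherent-state resolution of the identity, the mean of a monomial in $\alpha,\bar\alpha$ is the corresponding anti-normally ordered moment. After reordering operators, each entry of $\Lambda^{(t)}$ is therefore the mean of a known sum of $\mathcal O(1)$ monomials, of degree at most $2t$ and with bounded coefficients.

The mean squared modulus of such a monomial is a moment of $|\psi\rangle$ of order at most $4t$. By Lemma S1 and $\|S\|=e^s$, it is $\mathcal O((Fe^{2s})^{2t})$.

Put $\ell=\log(2n/\beta)$. Divide $N$ samples into $\Theta(\ell)$ batches, and take medians of the real and imaginary parts of the batch means. By the Chebyshev and Hoeffding inequalities and a union bound, every entry has error $\mathcal O((Fe^{2s})^t\sqrt{\ell/N})$ with probability at least $1-\beta$. Multiplying by the matrix size $(2n)^t$ gives

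$$\varepsilon_t=\mathcal O\big((nFe^{2s})^t\sqrt{\ell/N}\big).$$

Theorem 1 now yields $1-|\langle\psi|\mathcal U_Q|\mathbf g\rangle|^2=\mathcal O(n^8F^8e^{16s}\ell/N)$, which proves the corollary. ∎

## IV. Recovering the symplectic matrix

On the way to its overlap bound, Ref. [3, Thm. S3] also states an estimate for $Q$ itself. Our proof does not need one, but it gives one when $n^2F\varepsilon$ is small, as in Sec. II B.

Let $\tilde W$ have columns $\tilde w_k$, so that $\|U-\tilde W\|\le\sqrt2\,n\eta$. The matrix $W^\dagger\tilde W$ consists of phases on the occupied modes and one block on the empty modes. Its singular values are within $\sqrt2\,n\eta$ of $1$. Its unitary polar factor $X$ has the same block form and satisfies $\|U-WX\|=\mathcal O(n\varepsilon)$. With the modes relabeled as above,

$$\|Q-S\rho(X)\|\le\|R\|\,\|\rho(U)-K\rho(X)\|=\mathcal O\!\left(\varepsilon_1ne^{3s}F^2+\varepsilon_2ne^{5s}\right).$$

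The statement in Ref. [3] allows only phases and permutations, and has $e^{2s}$ in the first term. Both changes are needed.

The block on the empty modes cannot be recovered, because it does not affect the state. The factor $e^{3s}$ is forced whenever $Q$ is $R$ times a passive matrix, as it is in both algorithms. To see this, take $n=1$, $f_1=1$ and $S=\operatorname{diag}(e^s,e^{-s})$, and add $\varepsilon_1\ll e^{-2s}$ to the second diagonal entry of $V$. Then

$$\|Q\|=\|R\|=e^s\left(1+\tfrac23\varepsilon_1e^{2s}\right)^{-1/4},$$

which differs from $\|S\rho(X)\|=e^s$ by $\Theta(\varepsilon_1e^{3s})$. Neither point affects the overlap bound.
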